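# Training Quantum Next Generation Reservoir Computers: A Short Proof from a Single Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of quantum next generation reservoir computing (QNG-RC), due to Sornsaeng, Dangniam, and Chotibut, gives an efficient block encoding of the Tikhonov-regularized weight matrix. Its proof relies on an augmented matrix, a quantum matrix inversion theorem, and a pre-amplification theorem. We give a short proof that needs none of them and obtains the same normalization, ancilla count, error, and query complexity for every regularization parameter $\lambda\ge0$. The proof uses one explicit polynomial, the majority vote of a Fejér kernel. This polynomial inverts the feature matrix, and its complement amplifies the target matrix. Both normalizations follow from Markov's inequality. The only quantum result we import is the exact implementation of bounded odd polynomials by the quantum singular value transform.

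## I. Motivation and Introduction

Learning dynamics from a time series often comes down to linear regression. Sornsaeng, Dangniam, and Chotibut [1] showed how to perform this regression coherently when the time series consists of quantum states. We first recall the regression problem, then explain where the difficulty in their theorem lies and how we resolve it.

**Next generation reservoir computing (NG-RC).** In NG-RC [2], each of $T$ time steps supplies a feature vector, made of monomials in recent data, and a target vector. These form the columns of a feature matrix $X$ and a target matrix $Y$. Training produces the weight matrix

$$
W=YR,\qquad R=X^\dagger(XX^\dagger+\lambda I)^{-1}.\tag{1}
$$

For $\lambda=0$ the inverse is taken on the range of $X$, so $R$ is the Moore–Penrose pseudoinverse.

**Challenges in block encoding the weight matrix.** The quantum singular value transform (QSVT) [3] applies a polynomial to the singular values of a matrix. To obtain $W$, we must approximate $s/(s^2+\lambda)$ at the singular values of $X$, and $s$ at those of $Y$. The normalization of the result depends on the size of these polynomials on the *whole* signal interval, including the parts with no singular values. The difficulty is to bound them there without increasing the order of their degree.

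Our approach starts from a crude step function that already obeys the necessary bounds, and sharpens it by a majority vote. However many votes are cast, Markov's inequality shows that the bounds worsen by at most a factor of two. This factor yields exactly the constants in the theorem.

**Related works.** The proof in Ref. [1] appends $\sqrt\lambda I$ to $X$, following Chakraborty, Morolia, and Peduri [4], and inverts the enlarged matrix by QSVT [3, 5]. The inversion polynomial is the truncated Chebyshev expansion of Childs, Kothari, and Somma [6] multiplied by a rectangle function, which is in turn built from polynomial approximations of the error function [7]. The target matrix needs a separate amplification theorem, proved by multiplying $s$ by a rectangle function [3, 7].

Several works simplify parts of this chain. Tang and Tian [8] derive bounded approximations from Chebyshev truncation of analytic functions. Closed-form inversion polynomials are also known [9, 10], but they overshoot in the spectral gap by a factor that grows with the accuracy [10, 11]. They therefore need a further correction to reach the normalization required here. Gurfinkel *et al.* [12] avoid augmentation by truncating the Chebyshev series of $s/(s^2+\lambda)$. Their degree and normalization diverge as $\lambda\to0$, so their construction does not cover the whole theorem. In particular, it excludes the value $\lambda=0$ used in the skipping-ahead simulations of Ref. [1].

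Our ingredients are classical. The Fejér kernel is the outcome distribution of phase estimation [13]. Sharpening a crude polynomial step by a majority vote appears in Diakonikolas *et al.* [14], and majority polynomials are used with QSVT by Rall [15]. The closest construction we know is that of Wang *et al.* [16], who compose a Jackson-kernel step with the majority polynomial to obtain cutoff functions. Multiplying the target function by a cutoff is also standard [3, 7]. What we add is the observation that two pointwise bounds on the Fejér kernel survive the vote. They give inversion and amplification at once, with no series expansion or truncation estimate.

## II. Method and Results

**Block encoding.** A unitary $U$ is an $(\alpha,a,\epsilon)$-block-encoding of $A$ if

$$
\big\|A-\alpha\,(\langle0|^{\otimes a}\otimes I)\,U\,(|0\rangle^{\otimes a}\otimes I)\big\|\le\epsilon,
$$

where $\|\cdot\|$ is the spectral norm.

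**Input and target assumptions.** We work in the setting of Ref. [1]. The data are $d$-qubit states, there are $T=2^t$ training steps, and

$$
a=\max(2d+3,t).
$$

The $T$ columns of $X$ and of $Y$ are unit vectors, so

$$
1\le\|X\|\le\sqrt T,\qquad 1\le\|Y\|\le\sqrt T.\tag{2}
$$

Both matrices are padded with zeros to size $2^a\times2^a$.

The data oracles prepare the $k$th column of either matrix, controlled on an index register $|k\rangle$. Swapping the two registers and applying Hadamard gates to the $t$ index qubits then gives $(\sqrt T,a,0)$-block-encodings $U_X$ of $X$ and $V_Y$ of $Y$. Each use of these circuits or their inverses costs $O(T_{\mathcal O})$ oracle queries.

The condition number $\kappa_X$ is the ratio of the largest to the smallest nonzero singular value of $X$. As in Ref. [1], the numbers $\|X\|$, $\|Y\|$, $\kappa_X$, and $\lambda$ are available when the circuit is designed. Logarithms in complexity bounds are understood to be at least $1$.

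**Training phase.** The following is Theorem 1 of Ref. [1].

**Theorem 1.** *Let $\delta_W\in(0,1]$ and $\lambda\ge0$, and set*

$$
\kappa=\kappa_X\sqrt{\frac{\|X\|^2+\lambda}{\|X\|^2+\lambda\kappa_X^2}},\qquad w=2a+2.
$$

*Given $U_X$ and a $(\sqrt2\|Y\|,a+1,\delta_Y)$-block-encoding $U_Y$ of $Y$ with $\delta_Y\le\delta_W/(4\kappa)$, one can construct a*

$$
\left(\frac{2\sqrt2\,\kappa\|Y\|}{\|X\|+\sqrt\lambda},\;w,\;\delta_W\right)\text{-block-encoding}
$$

*of $W$ with query complexity*

$$
T_W=O\!\left(\left(\frac{\kappa}{\|X\|+\sqrt\lambda}+\frac1{\|Y\|}\right)\log\!\left(\frac{\kappa\|Y\|}{\delta_W}\right)T_{\mathcal O}\sqrt T\right).\tag{3}
$$

The circuit uses $U_Y$ once, and any $U_Y$ satisfying the hypothesis will do. In Ref. [1], the bound (3) also pays for producing $U_Y$ from the oracles. We therefore prove as well that a suitable $U_Y$ can be built within this bound. The complete proof is in the supplementary material.

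By (2), the bound (3) is $O\big(\kappa\sqrt T\log(\kappa T/\delta_W)\,T_{\mathcal O}\big)$ for every $\lambda\ge0$.

**Prediction phase.** The prediction circuit of Ref. [1] uses the trained block encoding as a black box. Our encoding has the same parameters and can be substituted directly.

## III. Conclusion and Outlooks

The training theorem of QNG-RC follows from one elementary polynomial and two applications of QSVT. Regularization enters only as a shift in the argument of that polynomial, so the cases $\lambda=0$ and $\lambda>0$ are treated together.

The proof uses only the norm bounds (2) and exact block encodings of $X$ and $Y$. It therefore applies to other feature maps with normalized columns. We have not optimized the constant in the degree, and the polynomials of Refs. [10, 11] are better suited to numerical resource estimates.

---

# Supplementary Material

## S1. Matrix manipulations with one polynomial

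Let $A=\sum_j s_j|l_j\rangle\langle r_j|$ be a singular value decomposition with all $s_j>0$. For an odd polynomial $P$, write $P(A)=\sum_jP(s_j)|l_j\rangle\langle r_j|$. We import one result, which is an exact statement about circuits and involves no approximation.

**Lemma S1** (QSVT [3, Corollary 18 and Lemma 19]). *Let $U$ be an $(\alpha,a,0)$-block-encoding of $A$. Let $P$ be a real odd polynomial of degree $N$ with $|P(s)|\le\gamma$ for $|s|\le\alpha$. Then a $(\gamma,a+1,0)$-block-encoding of $P(A)$ can be implemented with $N$ uses of $U$ and $U^\dagger$ in total.*

This is the cited result applied to the polynomial $P(\alpha x)/\gamma$. All the approximation we need is in the next lemma.

**Lemma S2** (Step polynomial). *For $L\ge1$ and $0<\epsilon\le1/2$, there is a real polynomial $q$ of degree $O(\sqrt L\log(1/\epsilon))$ such that, for $0\le u\le L$,*

$$
0\le q(u)\le1,\qquad q(u)\le\frac{2u}3,\qquad u\,\big(1-q(u)\big)\le2,\tag{S1}
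$$

$$
q(u)\le\epsilon\ \text{ if }u\le1,\qquad 1-q(u)\le\epsilon\ \text{ if }u\ge3.\tag{S2}
$$

*Proof.* Let $m=\lceil\sqrt L\,\rceil$, write $u=m^2\sin^2\theta$, and consider the Fejér kernel

$$
F(u)=\Big|\frac1m\sum_{j=1}^m e^{2ij\theta}\Big|^2=\frac1{m^2}\sum_{j,k=1}^m\cos\big(2(j-k)\theta\big)\in[0,1].
$$

Each cosine is a polynomial of degree $|j-k|$ in $\cos2\theta=1-2u/m^2$. Hence $F$ is a polynomial in $u$ of degree less than $m$. Summing the geometric series, and using $|\sin r\theta|\le|r\sin\theta|$ for integer $r$, gives respectively

$$
uF(u)=\sin^2m\theta\le1,\qquad 1-F(u)\le\frac{2\sin^2\theta}{m^2}\sum_{j,k=1}^m(j-k)^2=\frac{m^2-1}{3}\sin^2\theta\le\frac u3.\tag{S3}
$$

Let $n=O(\log(1/\epsilon))$ be the least odd integer with $(8/9)^{n/2}\le\epsilon$. The probability that a majority of $n$ independent coins of bias $p$ land heads is

$$
M(p)=\sum_{j>n/2}\binom nj p^j(1-p)^{n-j}.
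$$

It has three properties on $[0,1]$:

- $1-M(p)=M(1-p)$, because $n$ is odd.
- $M(p)\le2p$, by Markov's inequality.
- For $p\le1/3$, we have $M(p)\le2^n\big(p(1-p)\big)^{n/2}\le(8/9)^{n/2}\le\epsilon$.

Set $q=M(1-F)$, so that $1-q=M(F)$ and $\deg q<mn$. The second property and (S3) give (S1). By (S3) again, $1-F\le1/3$ when $u\le1$, and $F\le1/3$ when $u\ge3$. The third property then gives (S2). ∎

### A. Proof of Theorem 1

Put

$$
\mu=\sqrt{\|X\|^2/\kappa_X^2+\lambda},\qquad \beta=\frac{2\kappa}{\|X\|+\sqrt\lambda}.
$$

Then $\kappa=\sqrt{\|X\|^2+\lambda}\,/\mu\ge1$. Since $1\le\|X\|+\sqrt\lambda\le\sqrt{2(\|X\|^2+\lambda)}$, we have

$$
\sqrt2/\mu\le\beta\le2\kappa.\tag{S4}
$$

Take $q$ from Lemma S2 with

$$
L=3T\Big(\beta+\frac1{\|Y\|}\Big)^2,\qquad \epsilon=\frac{\delta_W}{4\kappa\|Y\|}\le\frac14,
$$

and define

$$
P_X(s)=\frac{s\,q(u)}{s^2+\lambda},\quad u=\frac{3(s^2+\lambda)}{\mu^2};
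\qquad\quad
P_Y(s)=s\,\big(1-q(v)\big),\quad v=\frac{s^2}{\|Y\|^2}.
$$

By (S1), $q(0)=0$, so the denominator in $P_X$ cancels. Thus $P_X$ and $P_Y$ are real odd polynomials of degree $O(\sqrt L\log(1/\epsilon))$. Applying Lemma S1 to either one costs a number of queries within the bound (3).

For $|s|\le\sqrt T$, both $u$ and $v$ lie in $[0,L]$. Indeed, $v\le T/\|Y\|^2$, while $\lambda\le\mu^2$, (S4), and (2) give

$$
u\le 3T/\mu^2+3\le3T\beta^2+3T/\|Y\|^2\le L.
$$

Using $q^2\le q$ and $(1-q)^2\le1-q$, we therefore obtain from (S1), for $0<|s|\le\sqrt T$,

$$
P_X(s)^2\le\frac{q(u)}{s^2+\lambda}\le\frac2{\mu^2}\le\beta^2,\qquad
P_Y(s)^2\le\|Y\|^2\,v\,\big(1-q(v)\big)\le2\|Y\|^2.\tag{S5}
$$

Both polynomials vanish at $s=0$.

*The target matrix.* Every singular value $s$ of $Y$ has $v\le1$, so (S2) gives

$$
|s-P_Y(s)|\le\epsilon\|Y\|=\delta_W/(4\kappa).
$$

By (S5), Lemma S1 applied to $V_Y$ and $P_Y$ yields a $(\sqrt2\|Y\|,a+1,\delta_W/(4\kappa))$-block-encoding of $Y$. So a suitable $U_Y$ can be built within the bound (3).

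*The feature matrix.* If $X=\sum_js_j|l_j\rangle\langle r_j|$, then

$$
R=\sum_j\frac{s_j}{s_j^2+\lambda}\,|r_j\rangle\langle l_j|.
$$

Every $s_j$ satisfies $s_j^2+\lambda\ge\mu^2$. Hence $u\ge3$ and $s_j/(s_j^2+\lambda)\le1/\mu\le\beta$. By (S2), the matrix $\widetilde R=P_X(X^\dagger)$ satisfies $\|R-\widetilde R\|\le\epsilon\beta$. By (S5), Lemma S1 applied to $U_X^\dagger$ and $P_X$ yields a $(\beta,a+1,0)$-block-encoding $U_R$ of $\widetilde R$. In particular, $\|\widetilde R\|\le\beta$.

*The product.* Let $U_Y$ be any encoding as in the theorem, and let $\widetilde Y$ be $\sqrt2\|Y\|$ times its top-left block, so that $\|Y-\widetilde Y\|\le\delta_Y$. Apply $U_R$ and then $U_Y$, with separate ancilla registers. Each acts trivially on the ancillas of the other, so their top-left blocks multiply. The resulting unitary has $2a+2=w$ ancillas and encodes $\widetilde Y\widetilde R$ with normalization

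$$
\sqrt2\|Y\|\,\beta=\frac{2\sqrt2\,\kappa\|Y\|}{\|X\|+\sqrt\lambda}.
$$

Finally, by (S4),

$$
\|W-\widetilde Y\widetilde R\|\le\|Y\|\,\|R-\widetilde R\|+\|Y-\widetilde Y\|\,\|\widetilde R\|\le\beta\big(\epsilon\|Y\|+\delta_Y\big)\le2\kappa\cdot\frac{\delta_W}{2\kappa}=\delta_W.
$$

The construction applies Lemma S1 at most twice, so its total query complexity is (3). ∎
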